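# Removed or Pseudorandom: What It Takes to Resist Color-Aware Substitutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Chandrasekaran (2024) remove green-list watermarks with few edits by prompting the watermarked model for token colors. We ask what an arbitrary watermark needs in order to resist such attacks. We give one polynomial-time attack, *Universal Color Testing (UCT)*, that knows nothing about the scheme and never sees the detector. Its output passes for unwatermarked text under any given list of efficient tests. On models where edits have bounded effect, its edit rate is proportional to the watermark's own next-token distortion Δ. So the attack either removes the watermark or turns it into an undetectable one.

For text made of binary choices, we deduce that watermarks surviving an edit rate above their distortion exist if and only if pseudorandom codes exist. The threshold is exact, and the watermark is not assumed to be undetectable or hash-based. In this equivalence, detection takes polynomial time, while generation may take slightly superpolynomial time. An oracle separation shows that no relativizing proof can remove this allowance.

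## 1 Introduction

The watermark of Kirchenbauer et al. (2023) raises the logits of a secret set of "green" tokens. Wu and Chandrasekaran (2024) observed that blind edits mostly dilute this signal, while an attacker who knows the colors can cancel it. Their attack, SCTS, finds colors by asking the watermarked large language model (LLM) to choose at random between two phrases. It applies to one family of schemes and needs to know the context size.

A designer can respond by hiding the colors better, with longer contexts, many keys, or fresh randomness in each response. The aim is a watermark that moves the model a little, but can be removed only by editing a lot. We study *when a watermark can be more expensive to remove than to insert.*

Pseudorandom codes (PRCs) achieve this. They were introduced for a different purpose, undetectability, and they cannot be built from hash functions in a black-box way. A designer who accepts a visible distortion might therefore hope to do without them. We show that, up to the running time of the encoder, this is not possible.

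The argument rests on two observations. First, any test that recognizes watermarked text is a source of color information, which can be used to edit the text until the test fails. Second, if the detector still works after every efficient test has been defeated, then the edited texts are the codewords of a pseudorandom code.

Our contributions are:

1. **A universal attack (§4).** From sampled responses alone, UCT learns to make any watermarked model look like the base model, at an edit rate governed by the distortion Δ.
2. **A characterization (§5.1, §5.2).** For binary choices, let β\*(Δ) be the largest edit rate that a watermark of distortion Δ can survive, and let r\* be the largest that a PRC can survive. For the "scalable" schemes of Definition 3,
$$\max\{\Delta,r^*\}\le\beta^*(\Delta)\le\Delta+r^*.$$
3. **A separation (§5.3).** Relative to an oracle, a polynomial-time watermark of vanishing distortion survives every edit rate below 1/2, yet no PRC with polynomial-time key generation and encoding exists.

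## 2 Background and Related Work

### 2.1 Background: Watermarks and Pseudorandom Codes

A watermark is *undetectable* if its outputs look like the base model's to efficient observers without the key (Christ, Gunn and Zamir, 2024). A PRC is a keyed code whose codewords look uniform but can be recognized after corruption (Christ and Gunn, 2024). PRCs robust to adaptive adversaries exist under the subexponential hardness of learning parity with noise (Alrabiah et al., 2025).

PRCs are known to be necessary and sufficient for watermarks that are both robust and undetectable; see Yamada (2026) for an account. They have no black-box construction from random oracles (Garg et al., 2025; Döttling et al., 2025). To our knowledge, their necessity was not known without the undetectability hypothesis.

### 2.2 Attacks against Watermarks

**Strategy 1. Learning the colors.** SCTS, watermark stealing (Jovanović et al., 2024) and De-mark (Chen et al., 2024) recover green lists from model queries. Each relies on the form of the scheme.

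**Strategy 2. Randomizing the text.** Zhang et al. (2024) remove any watermark by a quality-preserving random walk that runs until it mixes. Francati et al. (2025) show that no binary watermark survives an edit rate above 1/2.

**Limitations of current approaches.** The first strategy uses few edits but is tied to a design. The second is general, but its edit budget does not shrink when the watermark is weak.

**Tools we borrow.** Our substitution step is the coupling of Marton (1996), analyzed by the hybrid argument of Yao (1982). Beigi et al. (2025) make related transports efficient, given a sampler for every conditional distribution. We have only whole responses.

Our learning step is boosting, as in Trevisan et al. (2009) and Hébert-Johnson et al. (2018). Alvarez-Melis et al. (2022) and Cao and Vempala (2025) use distinguishers to improve next-token predictors.

### 2.3 Threat Model

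Fix a prompt. Responses consist of T tokens from a vocabulary V. Let P be their law under the base model, and let Q be their law under the watermarked model with a fixed key.

1. The attacker can sample from Q.
2. Responses are independent given the key. Each may use hidden randomness.
3. The attacker does not know the key or the scheme, and cannot query the detector.
4. Edits are measured by d, the Hamming or Levenshtein distance.

## 3 The Building Blocks

**Assumption 1.** The attacker can efficiently compute the next-token distributions $P_i=P(\cdot\mid x_{<i})$.

**Assumption 2.** There is an efficient randomized procedure Patch with the following property. Given a prefix u, tokens a ≠ a′ and a continuation $w\sim P(\cdot\mid ua)$, it returns $w'\sim P(\cdot\mid ua')$ with $\mathbb E\,d(uaw,ua'w')\le L$.

For independent tokens, L = 1. For a Markov chain whose transition rows are within total variation θ < 1 of each other, maximal coupling gives L ≤ 1/(1−θ). Resampling the continuation always gives L ≤ T.

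**Definition 1 (Distortion).** With $Q_i=Q(\cdot\mid X_{<i})$, let
$$\Delta(Q)=\frac1T\sum_{i=1}^T\mathbb E_{X\sim Q}\,\mathrm{TV}(Q_i,P_i).$$

Adding offsets in [0, δ] to the logits changes the log-odds of any set of tokens by at most δ. Hence Δ(Q) ≤ tanh(δ/4), however the offsets are chosen.

For the cryptographic statements we use the **forced-choice model**: V = {±1}, P is uniform, and d is Hamming distance. It idealizes the SCTS prompt, and it satisfies both assumptions with L = 1. A scheme that is robust for all high-entropy models must be robust for this one.

**Definition 2 (Schemes).** A scheme consists of algorithms Key, Gen and Det. Key(1^λ) outputs a generation key and a detection key. Gen outputs strings of polynomial length T(λ) ≥ λ. The scheme:

- is *sound* if the probability that Det accepts a fixed string, maximized over strings, is negligible;
- is *β-robust* if an efficient adversary with access to Gen has negligible probability of outputting a rejected string within distance βT of a response it received;
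- *tolerates noise ν* if Det accepts N(X), except with negligible probability, where X is a response and N flips each bit independently with probability ν;
- is *pseudorandom* if efficient adversaries distinguish Gen from a source of fresh uniform strings with negligible advantage;
- has *distortion at most Δ* if Δ(Q) ≤ Δ + o(1), uniformly over keys.

A *watermark* is a sound scheme. A (zero-bit) *PRC* is a pseudorandom watermark that tolerates some constant noise ν > 0. Note that r-robustness implies tolerance of every ν < r. Adversaries are uniform machines, and noise rates are rational.

**Definition 3 (Standard and scalable).** A scheme is *standard* if its algorithms run in polynomial time. It is *scalable* if:

- T and Det are fixed, and one polynomial bounds both Det's running time and the length of the detection key;
- for every c there are polynomial-time algorithms Key_c and Gen_c for which the required properties hold with error λ^{−c}, against each adversary of time λ^c and for all large λ.

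Every standard scheme is scalable. In the other direction, fix any time bound τ(λ) = λ^{ω(1)}. A scalable scheme yields a single scheme in which Key and Gen run in time τ, with negligible error against every polynomial-time adversary. To see this, choose increasing thresholds λ_c beyond which version c runs in time τ and defeats the first c adversaries, clocked at λ^c. Use version c, given as advice, when λ_c ≤ λ < λ_{c+1}.

### 3.1 Why Existing Methods Do Not Generalize

**Candidate Attack 1: add noise.** Suppose the key picks a green token at each position, and Gen chooses it with probability 1/2 + Δ. The bias remains detectable in long text after any noise ν < 1/2.

**Candidate Attack 2: learn to imitate Q.** Suppose each response ends with a fixed public key and a signature on the preceding text. For long responses this adds little distortion, yet no efficient learner can produce a new response that verifies.

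> **Conclusion.** A universal attack must use color information, and it must work without being able to imitate the watermarked model.

## 4 Our Approach: Universal Color Testing

A *predictor* q is a randomized algorithm that reads x from left to right. Before seeing $x_i$, it outputs a positive distribution $q_i$ on V. We regard a token a as green if $q_i(a)>P_i(a)$.

**Step 1. Color-aware substitution.** The text is edited from right to left.

> **Algorithm 1: Substitute(z, i)**, given predictions $q_1,\dots,q_i$ made along z.
>
> For j = i, i−1, …, 1:
> 1. With probability $\min\{1,P_j(z_j)/q_j(z_j)\}$, leave z unchanged.
> 2. Otherwise, replace $z_j$ by a token drawn in proportion to $(P_j-q_j)_+$, and apply Patch to $z_{>j}$.
>
> Return z.

The *cost* of a run is the sum of the distances between successive texts, which is at most T². We write Edit_q(x) for running q on x and then calling Substitute(x, T).

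**Step 2. Learning colors from tests.** A *scorer* g outputs $g_i\in[0,1]^V$ using only $x_{<i}$, the predictions $q_1,\dots,q_i$ and fresh coins. Its *residual* is
$$\mathrm{res}(q,g)=\sum_{i=1}^T\mathbb E\big[g_i(X_i)-\langle q_i,g_i\rangle\big],\qquad X\sim Q.$$
We use three kinds of scorer.

- $g^D_i(a)$, for a test D on one text: complete $x_{<i}a$ using P, run Substitute from position i, and output D's verdict.
- $g^{\rm cost}_i(a)$: do the same, but output the cost divided by T².
- $g^{\rm green}_i(a)$: output 1 if $q_i(a)>P_i(a)$, and 0 otherwise.

> **Algorithm 2: UCT**, given a list 𝒟 of tests on m texts and an accuracy ε ∈ (0, 1).
>
> Set θ = ε/(6mT) and start with the uniform predictor. Repeat:
> 1. From each D ∈ 𝒟, sample polynomially many one-text tests D′. For each, pick s ∈ [m] uniformly and fix s−1 independent edited responses in the slots before s, and m−s samples of P in the slots after s.
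> 2. Estimate the residuals of all $g^{D'}$, of $g^{\rm cost}$ and of $g^{\rm green}$ to within θ.
> 3. If no estimate exceeds 2θ in absolute value, return q.
> 4. Otherwise, take a scorer g whose estimate does. Replace $q_i(a)$ by the normalization of $q_i(a)e^{\eta g_i(a)}$, where η = ±4θ/T has the sign of the estimate.

### 4.1 Analysis

Tests may be randomized, and they may prompt the watermarked model, as the color test of SCTS does.

**Theorem 1 (Universal editing).** *Under Assumptions 1 and 2, for every Q, UCT runs in time polynomial in T, |V|, m, 1/ε and the total running time of the tests. With probability at least 1−ε, it returns a polynomial-time predictor q such that Y = Edit_q(X), for X ∼ Q, satisfies:*

*(i) $\mathbb E\,d(X,Y)\le(L\Delta(Q)+\varepsilon)T$;*

*(ii) no test in 𝒟 distinguishes m independent copies of Y from m samples of P with advantage above ε.*

The proof is in Appendix A. The direction of editing matters for the running time. A scorer never needs a prediction at a prefix other than those of x, so it reuses the predictions already computed. Each round therefore adds to the running time rather than multiplying it.

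By **UCT at strength S** we mean the choice m = S and ε = 1/S, with 𝒟 the first S probabilistic oracle machines, each given 1^λ and stopped after S steps.

> **Remark.** Suppose the API continues arbitrary prefixes according to $Q_i$. Empirical next-token frequencies then make every residual small at once. By Lemma 1, Y is statistically close to P, which defeats every detector. This easier case is close to the resampling attack of Christ, Gunn and Zamir (2024) and to Beigi et al. (2025). Theorem 1 needs no such access.

## 5 Results

We now work in the forced-choice model. Theorems 2 and 3 are proved in Appendix B, and Theorem 4 in Appendices C and D.

### 5.1 Does UCT Remove the Watermark?

**Theorem 2 (Removed or pseudorandom).** *Take any standard watermark of distortion at most Δ, and any ν ∈ (0, 1/2). Consider the attack that runs UCT at strength S = λ^b, edits a fresh response, and adds noise ν. It changes at most (Δ+ν+o(1))T tokens in expectation. At least one of the following holds:*

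*(a) for every a there is a b such that, for infinitely many λ, the attacked text is detected with probability at most λ^{−a};*

*(b) concatenations of edited responses form a scalable PRC that tolerates noise ν.*

### 5.2 What Budget Can a Watermark Survive?

Let β\*(Δ) be the supremum of β over scalable β-robust watermarks of distortion at most Δ. Let r\* be the supremum of r over scalable r-robust PRCs, with r\* = 0 if there are none.

**Theorem 3 (Characterization).**

*(a) A scalable β-robust watermark of distortion at most Δ yields a scalable r-robust PRC for every 0 < r < β−Δ.*

*(b) A standard (or scalable) r-robust PRC yields a standard (or scalable) watermark of distortion o(1) that is β-robust for every β < r.*

*(c) For every Δ ∈ (0, 1/2),*
$$\max\{\Delta,r^*\}\le\beta^*(\Delta)\le\Delta+r^*.$$

> **Conclusion.** If scalable PRCs do not exist, then β\*(Δ) = Δ, and no design improves on a fixed green token at each position. In all cases, β\*(Δ) → r\* as Δ → 0.

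### 5.3 Is Scalability the Right Notion?

The relaxed codes remain beyond the reach of hash functions, and the relaxation cannot be dropped. In the next theorem, every algorithm and adversary also has a PSPACE oracle.

**Theorem 4 (Separations).**

*(a) No construction is a scalable PRC relative to almost every random oracle.*

*(b) There is an oracle relative to which a standard watermark has distortion o(1) and is β-robust for every β < 1/2, but no standard PRC exists.*

Part (a) extends the result of Garg et al. (2025) to encoders that may run longer than the adversary. The proofs of Theorems 1–3 hold relative to every oracle. Part (b) shows that no such proof can give a standard PRC in Theorem 3(a), even from a standard watermark.

The oracle in (b) gives each key a pool of codewords, and the pools vary widely in size. A robust watermark needs only one of its keys to have a huge pool. A PRC is exposed if the first large pool that its decoder relies on has polynomial size. An encoder with a fixed polynomial running time cannot tell these two kinds of pool apart.

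## 6 Discussion and Open Questions

### 6.1 Limitations

UCT is polynomial but not practical, and we report no experiments. Outside the forced-choice model it needs the base probabilities, which SCTS does not. We have not bounded L for real LLMs. Theorems 2–4 are stated only for binary choices. Finally, Δ is measured for a fixed key, so a scheme that is unbiased on average over keys can still have large Δ.

### 6.2 Open Questions

**Which bound in Theorem 3(c) is closer to the truth when r\* > 0?** The question is whether distortion and pseudorandomness can reinforce each other.

**Do a few tests suffice in practice?** Theorem 1 accepts any list, including a small set of trained classifiers.

### 6.3 Harms

Removal attacks can help conceal machine-generated text. Ours is far more expensive than existing attacks on green lists. Its main use is to tell designers which robustness claims require new cryptographic assumptions.

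## 7 Conclusions

Color-aware substitution extends from green lists to arbitrary watermarks. Whatever efficient tests can see of a watermark can be edited away at a cost set by its distortion. In the forced-choice model, any robustness that remains yields a scalable pseudorandom code.

# Appendix

## A Proof of Theorem 1

### A.1 Residuals Control the Edited Text

**Lemma 1.** *Let q be any predictor, X ∼ Q and Y = Edit_q(X). For every one-text test D,*
$$\mathbb E\,D(Y)-\mathbb E_{Z\sim P}D(Z)=\mathrm{res}(q,g^D).$$
*Moreover,*
$$\mathbb E\,d(X,Y)\le LT\Delta(Q)+T^2|\mathrm{res}(q,g^{\rm cost})|+L|\mathrm{res}(q,g^{\rm green})|.$$

**Proof.** Fix the coins of q, including those the watermarked model uses to answer q's queries. They are independent of X, and once they are fixed, $q_i$ is a function of $x_{<i}$. We average over them at the end.

For a prefix u of length i, complete u using P and run Substitute from position i. Let $v_i(u)$ be the probability that D accepts the result, and let $c_i(u)$ be the expected cost. Then
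$$v_0=\mathbb E_PD,\qquad c_0=0,\qquad \mathbb E\,v_T(X)=\mathbb E\,D(Y).$$
By the triangle inequality, $\mathbb E\,c_T(X)\ge\mathbb E\,d(X,Y)$.

Now let u have length i−1. Draw $a\sim q_i$ and $w\sim P(\cdot\mid ua)$, and perform step j = i of Algorithm 1 on uaw. This step is a maximal coupling, so the new token has law $P_i$ and differs from a with probability $\mathrm{TV}(q_i,P_i)$. By Assumption 2, the new text is u followed by a sample of $P(\cdot\mid u)$. Hence
$$\sum_aq_i(a)v_i(ua)=v_{i-1}(u),\qquad \sum_aq_i(a)c_i(ua)\le c_{i-1}(u)+L\,\mathrm{TV}(q_i,P_i).$$

Given X, the mean of $g_i^D(a)$ is $v_i(X_{<i}a)$. So the ith term of $\mathrm{res}(q,g^D)$ is $\mathbb E[v_i(X_{\le i})-v_{i-1}(X_{<i})]$, and the sum telescopes to the first claim. In the same way,
$$\mathbb E\,c_T(X)\le T^2\,\mathrm{res}(q,g^{\rm cost})+L\sum_i\mathbb E\,\mathrm{TV}(q_i,P_i).$$

Finally, let $G_i=\{a:q_i(a)>P_i(a)\}$. Then
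$$\mathrm{TV}(q_i,P_i)=[q_i(G_i)-Q_i(G_i)]+[Q_i(G_i)-P_i(G_i)].$$
After summing and taking expectations, the first bracket gives $-\mathrm{res}(q,g^{\rm green})$ and the second gives at most TΔ(Q). ∎

### A.2 Number of Rounds

**Lemma 2.** *If all estimates are accurate to within θ, UCT makes at most R = T² ln|V|/θ² updates.*

**Proof.** Let $\Lambda(q)=\sum_i\mathbb E[-\ln q_i(X_i)]$. It is nonnegative and starts at T ln|V|. Hoeffding's lemma gives $\ln\langle q_i,e^{\eta g_i}\rangle\le\eta\langle q_i,g_i\rangle+\eta^2/8$. So the updated predictor q′ satisfies
$$\Lambda(q')\le\Lambda(q)-\eta\,\mathrm{res}(q,g)+T\eta^2/8\le\Lambda(q)-2\theta^2/T,$$
because the residual has the sign of η and absolute value at least θ.

To keep the arithmetic finite, round each $q'_i$ to a rational distribution within a factor $e^{\pm\theta^2/T^2}$. Each update still lowers Λ by at least θ²/T. ∎

### A.3 Completing the Proof

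Stop UCT after at most R+1 rounds. Suppose that in some round a test D ∈ 𝒟 has signed advantage α, with |α| > ε. By the hybrid argument, a sampled test D′ has mean signed advantage α/m. Advantages lie in [−1, 1], so with probability at least ε/(2m), the advantage of D′ exceeds ε/(2m) in absolute value.

Sample ⌈(2m/ε) ln(2|𝒟|(R+1)/ε)⌉ tests D′ from each D. Except with probability ε/2, such a D′ is then found for every such D in every round. Each residual is the mean of a variable in [−T, T]. By Hoeffding's inequality, polynomially many fresh responses make all estimates accurate, except with probability ε/2.

Outside these two events, UCT returns a predictor whose tested residuals all have absolute value at most 3θ. Since 3θ ≤ ε/(2m), Lemma 1 gives (ii). Since 3θ(T²+L) ≤ εT, it also gives (i).

To run the predictor on x, compute at each position the predictions of all successive versions of q, and store them. One update adds T|V| scorer evaluations, which read only stored predictions. There are at most R updates, so the running time is polynomial. ∎

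## B Proofs of Theorems 2 and 3

We use the following observation twice. Suppose codewords are concatenations of a fixed polynomial number of edited responses. A distinguisher of time λ^c for such codewords is a fixed machine that tests edited responses in polynomial time. If b is large in terms of c, this machine is on the list at strength S = λ^b for all large λ. Whenever UCT succeeds, its advantage is at most 1/S.

### B.1 Theorem 2

The edit bound follows from Theorem 1(i). Suppose (a) fails. Then there is an integer a such that, for every b and all large λ, the attacked text is detected with probability above p = λ^{−a}. Thus, with probability at least p/2 over the keys and q, the conditional detection probability is at least p/2.

Define a code as follows.

- **Key generation.** Sample λ/p independent choices of the keys and q. Estimate each conditional detection probability to within p/8, and keep the best choice.
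- **Encoding.** Concatenate λ/p independent edited responses.
- **Decoding.** Accept if Det accepts some block.

The decoder and the length do not depend on b. Except with probability $2^{-\Omega(\lambda)}$, the choice kept has detection probability at least p/4. A noisy codeword is then rejected with probability at most $(1-p/4)^{\lambda/p}\le e^{-\lambda/4}$.

Soundness follows by a union bound over choices and blocks. All runs of UCT succeed except with probability λ/(pS), so the distinguishing advantage is at most (λ/p+1)/S. For large b this is at most λ^{−c}. ∎

### B.2 Theorem 3(a)

Given c, choose b large, and then c′ large. Key generation runs Key_{c′}, followed by UCT on Gen_{c′} at strength S = λ^b. A codeword is the concatenation of λ independent edited responses. The decoder accepts if Det accepts some block.

The soundness error is at most λ^{1−c′}. The distinguishing advantage is at most 2/S.

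For robustness, put ξ = (β−Δ−r)/2. Condition on the keys and on a successful run of UCT. The edit fractions of the blocks are independent and lie in [0, 1], with mean at most Δ+ξ for large λ. By Hoeffding's inequality, a codeword is within (Δ+2ξ)λT of its concatenated unedited responses, except with probability $e^{-2\xi^2\lambda}$.

Suppose an adversary outputs a rejected string within rλT of such a codeword. The string is then within βλT of the unedited responses. So one of its blocks is within βT of the corresponding response, and Det rejects that block.

An attacker on the watermark can run UCT through its Gen oracle, simulate this adversary, and output that block. Its running time is polynomial in S, with an exponent independent of c′. For large c′, the adversary therefore succeeds with probability at most
$$1/S+\lambda^ce^{-2\xi^2\lambda}+\lambda^{-c'}\le\lambda^{-c}.\qquad∎$$

### B.3 Theorem 3(b)

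We hide a codeword in secret positions, adapting the permutation technique of Christ and Gunn (2024). Let the code have length ℓ, and put T = λℓ. Add a uniform set I ⊂ [T] of size ℓ to both keys. Gen writes a codeword on I and uniform bits elsewhere. Det decodes the restriction to I.

Soundness is inherited. Positions outside I contribute no distortion, so Δ(Q) ≤ 1/λ.

Let E be the event that the adversary's output is within βT of some response, yet differs from it in more than rℓ positions of I. If codewords are replaced by uniform strings, the adversary's view is independent of I. Hoeffding's inequality for sampling without replacement then bounds Pr[E] by $e^{-2(r-\beta)^2\ell}$ times the number of responses.

A distinguisher that chooses I itself can check E. By pseudorandomness, E is also unlikely with real codewords. Outside E, a successful attack breaks the r-robustness of the code. Both reductions use the encoder only as an oracle, so they apply to standard and scalable codes alike. ∎

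### B.4 Theorem 3(c)

Part (a) gives β\*(Δ) ≤ Δ+r\*, and part (b) gives β\*(Δ) ≥ r\*.

For β < Δ, take the generator of Candidate Attack 1 with uniformly chosen green tokens. Accept when the green fraction is at least 1/2+(Δ−β)/2. By Hoeffding's inequality this detector is sound, and a response has green fraction at least 1/2+(Δ+β)/2 except with negligible probability. No βT edits can then cause rejection. Hence β\*(Δ) ≥ Δ. ∎

## C Detectors That Read Few Random Bits

The next lemma combines the heavy-query learner of Barak and Mahmoody (2009) with hypercontractivity, which Garg et al. (2025) use for the same purpose. We add an entropy argument, so that no bound on the encoder is needed.

The form of hypercontractivity we use is the following (O'Donnell, 2014). If $\bar f(y)=\mathbb E f(N(y))$ and ρ = 1−2ν, then $\|\bar f\|_2\le\|f\|_{1+\rho^2}$ under the uniform measure.

**Lemma 3.** *Fix ν ∈ (0, 1/2) and α ∈ (0, 1), and let n ≤ t. Let H be a finite table of uniform bits. Let a string σ ∈ {0,1}^t and a distribution μ on {±1}^n be arbitrarily correlated with H. Suppose a randomized algorithm A reads at most t bits of H and satisfies*
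$$\Pr[A^H(\sigma,N(Y))=1]-\Pr[A^H(\sigma,U)=1]\ge\alpha,$$
*where Y is a fresh sample of μ and U is independent and uniform.*

*Then a test with no access to H or σ distinguishes poly(t) independent samples of μ from uniform strings with advantage at least α/16. The test does not depend on how σ and μ are generated. If A runs in polynomial time with a PSPACE oracle, so does the test.*

**Proof.** Put ξ = α/12 and B = ⌈t/ξ²⌉. Choose p = 1/poly(t) so that
$$Bt\sqrt{t\,p^{(1-\rho^2)/(1+\rho^2)}}\le\xi.$$

*Step 1: learn the heavy positions.* A *state* h consists of σ and some entries of H. Let $A^h$ run A on σ using those entries, with fresh uniform bits elsewhere. For a position u outside h, let $a_u(z)$ be the probability that $A^h(z)$ reads u, and let $w_u=\mathbb E\,a_u(U)$. Starting from σ alone, the learner repeatedly reads the first position with $w_u\ge p$.

Fix a value of σ and take H uniform. Each read of the learner lies, with conditional probability at least p, among the at most t positions read by one independent run of $A^H(\sigma,U)$. So from any state, the expected number of further reads is at most t/p. By Markov's inequality, the learner finishes within ⌈2t/p⌉ further reads with probability at least 1/2.

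Stop the learner after M = (t+⌈log₂(1/ξ)⌉)⌈2t/p⌉ reads. By a union bound over σ, it has finished except with probability ξ, whatever the correlation between σ and H. Let h be its final state. There are at most $2^{t+M}$ possible final states.

*Step 2: forget the rest of H.* Define
$$f_h(y)=\Pr[A^h(N(y))=1],\qquad \varphi_h(y)=\min\{1,\;Bt\max_u\bar a_u(y)\},$$
where u ranges over positions outside h. We claim that for any Y jointly distributed with (H, σ),
$$\big|\Pr[A^H(\sigma,N(Y))=1]-\mathbb E f_h(Y)\big|\le\xi+\mathbb E\,\varphi_h(Y).\tag{1}$$

Run the learner, and then run A on B independent noisy copies of Y. Let W consist of σ, Y, the noise and A's coins. Then I(W;H) = I(σ,Y;H) ≤ 2t nats.

By data processing, the law of W and all answers has relative entropy at most 2t from its law when H is independent of W. In the latter law, newly read entries are fresh uniform bits. By the chain rule, some run b contributes at most 2t/B. By Pinsker's inequality, replacing the newly read entries of run b by fresh bits changes its acceptance probability by at most $\sqrt{t/B}\le\xi$.

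The earlier runs read a set G of at most Bt positions outside h. The modified run b agrees with $A^h$ until it reads a position in G. Given Y, h and the earlier runs, its noise and coins are fresh. So it reaches G with probability at most $\min\{1,\sum_{u\in G}\bar a_u(Y)\}\le\varphi_h(Y)$. This proves (1).

*Step 3: the error is small on uniform strings.* If the learner has finished, then every $w_u<p$ and $\sum_uw_u\le t$. Since $0\le a_u\le1$, hypercontractivity gives
$$\mathbb E\max_u\bar a_u(U)^2\le\sum_u\|a_u\|_{1+\rho^2}^2\le\sum_uw_u^{2/(1+\rho^2)}\le t\,p^{(1-\rho^2)/(1+\rho^2)}.$$
Including the event that the learner has not finished, we get $\mathbb E\,\varphi_h(U)\le2\xi$.

*Step 4: the test.* Put $\psi_h=f_h+\varphi_h$, which takes values in [0, 2]. Apply (1) once with Y ∼ μ and once with Y = U, noting that N(U) is uniform. This gives
$$\mathbb E[\psi_h(Y)-\psi_h(U)]\ge\alpha-6\xi=\alpha/2.$$
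So with probability at least α/8 over (h, μ), the mean of $\psi_h$ under μ exceeds its uniform mean by at least α/4.

The test accepts if, for some possible final state h, the sample mean of $\psi_h$ exceeds its uniform mean by α/8. Take $O_\alpha(t+M)$ samples. By Hoeffding's inequality and a union bound, the test accepts uniform samples with probability at most α/32. It accepts samples of μ with probability at least α/8−α/32. All these quantities can be computed by enumeration in polynomial space. ∎

**Proof of Theorem 4(a).** Suppose such a construction exists. Let A be its decoder, let σ be the detection key, and let α = 1/2. The test of Lemma 3 depends only on the decoder, so it runs in time λ^c for a fixed c ≥ 1.

Consider Key_c and Gen_c, and let H be the finite part of the oracle that they and the decoder can reach. By dominated convergence, the soundness error, the decoding error and the advantage of the test all tend to 0 when averaged over the oracle. The first two facts give the hypothesis of Lemma 3, and its conclusion contradicts the third. ∎

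## D Proof of Theorem 4(b)

### D.1 The Oracle

Yamada (2026) uses a random code with a decoding oracle to make PRCs exist. We use random codes of hidden size to obtain the opposite outcome.

For each κ ≥ 3 and each k ∈ {0,1}^κ, independently choose:

- an *exponent* j(k) = min{2^i, κ}, where Pr[i ≥ s] = 2^{−s} for s = 0, 1, …;
- a *pool* of $2^{j(k)}$ independent uniform words in $\{\pm1\}^{\kappa^{10}}$;
- for each x ∈ {0,1}^κ, an independent uniform index into the pool.

The oracle O answers two kinds of query. Draw(k, x) returns the pool word at x's index. Near(k, y) reports whether ⟨y, w⟩ ≥ κ⁶ for some word w in the pool.

Suppose either y is uniform and independent of the words, or the words are uniform and independent of y. Then Hoeffding's inequality shows that y is near one of at most $2^\kappa$ words with probability at most
$$2^\kappa e^{-\kappa^2/2}\le2^{-\kappa}.\tag{2}$$
The exponents also satisfy
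$$\Pr[j(k)=\kappa]\ge\frac1{2\kappa},\qquad \Pr[j(k)\le2J\mid j(k)>J]\ge\frac12,\tag{3}$$
where J < κ is any power of two.

### D.2 A Robust Watermark Exists

Let T = λ^{10}. The key consists of uniform strings $k_1,\dots,k_{\lambda^2}\in\{0,1\}^\lambda$ and a uniform mask in $\{\pm1\}^T$.

- **Gen** obtains $w^s=\mathrm{Draw}(k_s,x_s)$ for fresh uniform $x_s$. It samples independent bits with $\mathbb E X_i=\lambda^{-3}\sum_sw^s_i$, and multiplies X by the mask.
- **Det** removes the mask, and accepts if $\mathrm{Near}(k_s,\cdot)$ holds for some s.

For every oracle, the distortion is at most 1/(2λ). By the mask and (2), the soundness error is at most $\lambda^22^{-\lambda}$.

For robustness, fix β < 1/2 and an adversary making polynomially many queries, and average over O. Let Gen and Det use independent copies of the data attached to the keys $k_s$. This changes the experiment only if two keys coincide or the adversary queries one of them. In the modified experiment its view is independent of the keys, so this has probability poly(λ)·2^{−λ}.

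By (3), some $k_s$ has exponent λ, except with probability $e^{-\lambda/2}$. Fix the first such s. The words drawn from its pool have distinct indices, except with probability poly(λ)·2^{−λ}. We may therefore treat them as independent and uniform.

Condition on the responses and on everything else except these words. This fixes the adversary's unmasked output z. Let X be an unmasked response, let w be its word from pool s, and put $b_i=\lambda^{-3}\sum_{s'\ne s}w_i^{s'}$. Then $|b_i|\le1/\lambda$. By Bayes' rule the $w_i$ are conditionally independent, with
$$\mathbb E[X_iw_i]=\frac{\lambda^{-3}}{1+X_ib_i}.$$

If d(z, X) ≤ βT, it follows that $\mathbb E\langle z,w\rangle\ge(1-2\beta-o(1))\lambda^7$. By Hoeffding's inequality, ⟨z, w⟩ < λ⁶ has probability $e^{-\Omega(\lambda^4)}$. A union bound over responses shows that the adversary wins with probability $2^{-\Omega(\lambda)}$.

Now apply Markov's inequality and the Borel–Cantelli lemma to each of the countably many adversaries and rational β. The watermark is β-robust for all β < 1/2, for almost every O.

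### D.3 No Standard PRC Exists

There are countably many standard schemes and rational noise rates. So it suffices to rule out one scheme that is a PRC, at one noise rate, for a set of oracles of positive measure. By adding noise in the decoder if necessary, we may take this rate below 1/2.

By Lévy's zero–one law, that set has conditional measure at least 0.99 given some value of the data for short keys. Hardwire this finite data into the scheme. By dominated convergence, when averaged over O, its soundness and decoding errors are at most 0.01+o(1). So is the advantage of any efficient test that does not query O. We will contradict this last bound.

Let t ≥ λ be a polynomial bounding the total time of key generation, one encoding and one decoding. Let J be the power of two with 3 log₂t ≤ J < 6 log₂t. Call k *large* if j(k) > J.

**Large pools look alike.** Consider an experiment that makes O(t) queries and may be told which keys are large. In its *ideal* version, each new Draw query on a large key returns a fresh uniform word. A Near query on a large key checks only the words already returned for that key.

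The real and ideal versions can be coupled to agree unless one of two events occurs on a large key:

1. two distinct Draw queries receive the same index;
2. a Near query is near a pool word that has not yet been drawn.

In the ideal version, these indices and undrawn words are independent of the view so far. By (2), the joint laws of the view and the exponents in the two versions differ by O(t²2^{−J}) = o(1). Moreover, given which keys are large, the ideal view is independent of the exponents of the large keys.

**A detector that reads few bits.** Let H contain the coins of key generation and the uniform bits that define O on keys of length at most t. With poly(t) reads of H, one can:

- find any exponent;
- answer any Draw query;
- answer a Near query exactly when j(k) ≤ 2J, since the pool then has at most t^{12} words.

On input z, algorithm A reruns key generation from the stored coins and then runs the decoder on z. It answers all queries exactly, except that for Near queries on large keys it checks only the words drawn during its own run. Call such a query a *miss* if this answer is wrong. A accepts if the simulated decoder accepts, or if some miss occurs on a key of exponent at most 2J. It can check the second condition with poly(t) reads.

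To identify all misses in the analysis, let each of A's Near queries also be put to the oracle at the moment it is made.

*Uniform input.* In the ideal version there are no misses. So A accepts with probability at most 0.01+o(1).

*Noisy codeword.* Consider the experiment that generates the key, encodes, adds noise and runs A's simulation. If there is no miss, the simulation agrees with the true decoder. Otherwise, the first miss occurs on a large key that is determined by the view. In the ideal version, (3) shows that this key has exponent at most 2J with conditional probability at least 1/2. Hence A accepts with probability at least
$$\Pr[\text{no miss}]-0.01+\tfrac12\Pr[\text{miss}]-o(1)\ge0.49-o(1).$$

For large λ, A therefore has advantage at least 1/3. Apply Lemma 3 with a constant σ, with μ the law of a codeword given H, and with a polynomial bound on A's reads in place of t. It gives an efficient test that does not query O and has advantage at least 1/48 > 0.01. This is the required contradiction.

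So for almost every O, the watermark of D.2 is robust and no standard PRC exists. ∎
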